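# How Many Utility Functions Are Needed to Dominate a Reference Portfolio?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dominance-constrained portfolio problem when the market can be reached only by maximizing expected utility. For returns in $[0,1]$, we ask how many concave utility functions must be tried in order to satisfy the second-order dominance constraint and attain the optimal mean, both within $\varepsilon$. If each maximization has tolerance $\varepsilon/8$, the worst-case number for deterministic methods is of order $\varepsilon^{-2/5}$, up to one logarithmic factor. The upper bound does not depend on the numbers of assets and scenarios. Standard cutting planes give the exponent $1/2$, which is optimal when the answers can be combined only by randomization. For exact maximization we show that the exponent lies between $1/3$ and $2/5$.

KEYWORDS: Stochastic dominance, utility functions, oracle complexity, cutting planes, diversification.

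## 1 Introduction

A portfolio that dominates a reference return in the second order is at least as good as the reference for every risk-averse investor [9]. Dentcheva and Ruszczyński [4, 5] made this relation a constraint of portfolio optimization and showed that its Lagrange multiplier is a utility function. The functions computed in [5] have irregular shapes, and that paper closes with the remark that they would be very hard to guess.

We ask how hard. Suppose that we may propose a concave utility function, see a portfolio that maximizes its expectation, and then propose another. How many proposals are needed before we can assemble a portfolio that solves the constrained problem within $\varepsilon$? This is the number of evaluations of the dual function that a Lagrangian method needs. It is also the cost of imposing a dominance constraint on an expected utility optimizer that we cannot modify.

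Numerical work on dominance constraints has produced compact linear programs [14], cut generation methods [7, 20], and primal–dual and stochastic gradient methods [2, 3, 11]. These work with the return data directly, and we have not found our question treated there. General methods give the following bounds. Multiplicative weights [1] need $O(\varepsilon^{-2}\ln(1/\varepsilon))$ proposals. If the reference return has $m$ realizations, the multiplier has $m$ break points [5], and the center of gravity method [12, 16] needs $O(m\ln(1/\varepsilon))$. A convex Lipschitz function on $[0,1]$ can be interpolated within $\varepsilon$ at $O(\varepsilon^{-1/2})$ points [19], so the same method needs $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ proposals for any reference return.

The exponent $1/2$ looks final, because it counts the parameters of a concave function at accuracy $\varepsilon$. We show that it is not. For returns in $[0,1]$ and maximizations with tolerance at most $\varepsilon/8$, a deterministic method succeeds with $O(\varepsilon^{-2/5}\ln(1/\varepsilon))$ proposals. For tolerance $\varepsilon/8$, every deterministic method needs $\Omega(\varepsilon^{-2/5})$ in the worst case. For exact maximization our lower bound is $\Omega(\varepsilon^{-1/3})$.

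The saving comes from diversification. We show that an optimal portfolio cannot concentrate much probability near the break points of a slightly modified utility function, unless it beats the reference by a corresponding margin. We then combine the center of gravity method with multiplicative weights so that their costs add instead of multiplying. The lower bound uses the resisting oracle technique of Nemirovski and Yudin [15]. That small oracle errors can change complexity exponents is familiar from smooth convex optimization [6].

## 2 The portfolio problem

Let $r_{jt}$ be the return of asset $j=1,\dots,n$ in scenario $t=1,\dots,T$, which has probability $p_t$. A portfolio $x$ belongs to a bounded convex polyhedron $X$, and its return $R(x)$ has realizations $\sum_j r_{jt}x_j$. We assume that the reference return $Y$ and all $R(x)$, $x\in X$, take values in $[0,1]$. Bounded returns can be brought to this form by an affine change of units.

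Write $F_2(V;\eta)=\mathbb E[(\eta-V)_+]$. The problem of [5] is

$$
\max\big\{\mathbb E[R(x)]:\ F_2(R(x);\eta)\le F_2(Y;\eta)\ \text{for all }\eta\in\mathbb R,\ x\in X\big\}. \tag{1}
$$

We assume that it is feasible and denote its value by $v^*$. A portfolio $x\in X$ is an *$\varepsilon$-solution* if

$$
F_2(R(x);\eta)\le F_2(Y;\eta)+\varepsilon\quad\text{for all }\eta,\qquad \mathbb E[R(x)]\ge v^*-\varepsilon. \tag{2}
$$

The function $F_2(R(x);\eta)$ is convex in $x$. As a function of $\eta$, the difference $F_2(R(x);\eta)-F_2(Y;\eta)$ is 1-Lipschitz, zero on $(-\infty,0]$, and constant on $[1,\infty)$.

For concave nondecreasing $u$, the dual function of [5] is

$$
D(u)=\max_{x\in X}\mathbb E\big[R(x)+u(R(x))\big]-\mathbb E[u(Y)],
$$

and $D(u)\ge v^*$. Evaluating it is an expected utility problem.

A *utility oracle with tolerance $\tau\ge0$* receives a concave nondecreasing 1-Lipschitz function $u$ on $[0,1]$. It returns some $x\in X$ with

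$$
\mathbb E[u(R(x))]\ge\max_{x'\in X}\mathbb E[u(R(x'))]-\tau,
$$

together with the realizations of $R(x)$. A *method* knows $X$, the probabilities, $Y$, $\varepsilon$ and $\tau$. It learns about the returns $r_{jt}$ only through the oracle, and it may output any portfolio. All other computation is free.

Let $N(\varepsilon,\tau)$ be the least number of calls with which a deterministic method finds an $\varepsilon$-solution for every instance and every such oracle. Let $N_m(\varepsilon,\tau)$ be the same number for reference returns with at most $m$ realizations.

## 3 Diversification

Fix $\delta\in(0,1)$. We call an interval $[a,b]$ of length $\ell$ *regular* if

$$
\mathbb P\{a-t\le Y\le b+t\}\le \frac{\delta^2t}{\ell^2}\qquad\text{for all }t\ge\ell. \tag{3}
$$

Starting from $[0,1]$, we bisect every interval that is not regular, as in a Calderón–Zygmund decomposition. The final intervals are called *cells*, and their end points *nodes*.

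**Proposition 1** *Every cell is longer than $\delta^2/2$, and there are at most $12/\delta$ nodes.*

**Proof.** Intervals with $\ell\le\delta^2$ are regular, which gives the first claim.

Consider the irregular dyadic intervals of length $\ell$. Each lies in an interval $E=[a-t,b+t]$ with $|E|\le3t$ and $\mathbb P\{Y\in E\}>\delta^2|E|/(3\ell^2)$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. The union of the intervals $E$ therefore has length at most $6\ell^2/\delta^2$.

Thus at most $\min(1/\ell,\,6\ell/\delta^2)$ intervals of length $\ell$ are bisected. Summing the first bound over dyadic $\ell>\delta/2$ and the second over $\ell\le\delta/2$, we obtain at most $10/\delta$ bisections. Each adds one node to the initial two. $\square$

For a function $g$ on $[0,1]$, let $\Pi g$ be its piecewise linear interpolant at the nodes. The next result bounds the interpolation error for an optimal portfolio. The function $\Gamma$ in its proof is the Fenchel gap between $F_2(Y;\cdot)$ and its conjugate, the Lorenz curve of [17].

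**Proposition 2** *Let $\mu_*\ge0$, let $\mu$ be a nonnegative measure on $[0,1]$ with finite support, and put*

$$
u(t)=\mu_*t-\int(\eta-t)_+\,d\mu(\eta).
$$

*Let $W$ be a portfolio return with $F_2(W;\cdot)\le F_2(Y;\cdot)+\beta$. Suppose that $R$ maximizes expected utility on a segment of portfolio returns that has $W$ as an end point. Put*

$$
g=F_2(R;\cdot)-F_2(Y;\cdot),\qquad z=g-\Pi g.
$$

*Then $z\le\delta^2/4$, and there is a function $\Gamma\ge0$ on $[0,1]$ such that*

$$
\mu_*\,\mathbb E[W-R]+\int(g+\Gamma)\,d\mu\le\beta\,\mu([0,1]), \tag{4}
$$

$$
\Pi\Gamma\ge \frac{z^2}{\delta^2}-\frac{\delta^2}{2}. \tag{5}
$$

**Proof.** Let $B_\eta=\{R<\eta\}\cup\{R=\eta,\ W<\eta\}$ and $p(\eta)=\mathbb P(B_\eta)$. Define

$$
\Gamma(\eta)=\sup_{\eta'\in\mathbb R}\big\{F_2(Y;\eta)+p(\eta)(\eta'-\eta)-F_2(Y;\eta')\big\}.
$$

This function is finite and nonnegative.

The right derivative of $s\mapsto F_2(R+s(W-R);\eta)$ at zero equals $\mathbb E[(\eta-W)\mathbf 1_{B_\eta}]-F_2(R;\eta)$. Optimality of $R$ therefore gives

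$$
\mu_*\,\mathbb E[W-R]+\int\Big(F_2(R;\eta)-\mathbb E[(\eta-W)\mathbf 1_{B_\eta}]\Big)d\mu(\eta)\le0 .
$$

For every $\eta'$ we have

$$
\mathbb E[(\eta-W)\mathbf 1_{B_\eta}]\le F_2(W;\eta')-p(\eta)(\eta'-\eta)\le F_2(Y;\eta')+\beta-p(\eta)(\eta'-\eta).
$$

The infimum of the right side over $\eta'$ is $F_2(Y;\eta)-\Gamma(\eta)+\beta$. This proves (4).

Now let $[a,b]$ be a cell of length $\ell$, and let $\eta=\lambda a+(1-\lambda)b$ with $\lambda\in[0,1]$. For a random variable $V$, the interpolation error is

$$
e_V(\eta)=\mathbb E\big[\lambda(a-V)_++(1-\lambda)(b-V)_+-(\eta-V)_+\big].
$$

The integrand is nonnegative, vanishes unless $a<V<b$, and is largest at $V=\eta$. Hence

$$
0\le e_V(\eta)\le\lambda(1-\lambda)\,\ell\;\mathbb P\{a<V<b\}. \tag{6}
$$

By (3) with $t=\ell$, we have $e_Y\le\delta^2/4$. Since $z=e_Y-e_R$, it follows that

$$
z\le\delta^2/4,\qquad z^2\le e_R^2+\delta^4/16. \tag{7}
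$$

Put $\pi=\mathbb P\{a<R<b\}$, so that $p(b)-p(a)\ge\pi$. For $t\ge\ell$, take $\eta'=a-t$ in $\Gamma(a)$ and $\eta'=b+t$ in $\Gamma(b)$. Using (3), we get

$$
\Gamma(a)+\Gamma(b)\ge t\big(\pi-\mathbb P\{a-t\le Y\le b+t\}\big)\ge t\Big(\pi-\frac{\delta^2t}{\ell^2}\Big).
$$

If $\pi\ell\ge2\delta^2$, we may choose $t=\pi\ell^2/(2\delta^2)$, and the right side becomes $\pi^2\ell^2/(4\delta^2)$. Otherwise this last quantity is less than $\delta^2$. In both cases

$$
\Gamma(a)+\Gamma(b)\ge\frac{\pi^2\ell^2}{4\delta^2}-\delta^2 .
$$

By (6), $e_R(\eta)^2\le\lambda(1-\lambda)\pi^2\ell^2/4$. Therefore

$$
\Pi\Gamma(\eta)\ge\lambda(1-\lambda)\big(\Gamma(a)+\Gamma(b)\big)\ge \frac{e_R(\eta)^2}{\delta^2}-\frac{\delta^2}{4}.
$$

Together with (7), this proves (5). $\square$

## 4 Cutting planes

We shall search for the weights of the utility function in a simplex of large dimension. We measure progress by volume in a few coarse coordinates and by relative entropy in the remaining ones.

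Let $J$ be a set of $M$ indices, and let $J_0\subset J$ have $d+1\ge2$ elements. Denote by $\mathcal S$ and $\mathcal S_0\subset\mathcal S$ the simplices of probability vectors on $J$ and on $J_0$. Let $A$ be a linear map of $\mathbb R^J$ that sends $\mathcal S$ to $\mathcal S_0$ and fixes every point of $\mathcal S_0$. Functions of vectors are applied coordinatewise.

Fix $\alpha>0$. For a polytope $C\subset\mathcal S$ and a positive vector $\nu\in\mathbb R^J$, define

$$
h(\xi,\nu)=\min\Big\{\sum_j\mu_j\ln\frac{\mu_j}{\nu_j}:\ \mu\in C,\ A\mu=\xi\Big\},\qquad
\Psi(C,\nu)=\int_{\mathcal S_0}e^{-\alpha h(\xi,\nu)}\,d\xi .
$$

Here $h=+\infty$ if the constraints are inconsistent, and $d\xi$ is the uniform probability measure on $\mathcal S_0$. Let $\nu^0$ be the uniform probability vector on $J$, and write $\Psi(C)=\Psi(C,\nu^0)$. This quantity increases with $C$. Since relative entropy with respect to $\nu^0$ lies in $[0,\ln M]$,

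$$
M^{-\alpha}\operatorname{vol}(AC)\le\Psi(C)\le1, \tag{8}
$$

where the volume of $\mathcal S_0$ is one.

Suppose that $\Psi(C)>0$. For $\xi\in AC$, let $\mu(\xi)$ be the unique minimizer defining $h(\xi,\nu^0)$. The *center* of $C$ is the mean of $\mu(\xi)$ when $\xi$ has density $e^{-\alpha h(\xi,\nu^0)}/\Psi(C)$.

We use two classical facts. By Prékopa's theorem [18], integrating a log-concave function over some of its variables leaves a log-concave function. By Grünbaum's inequality [8], in the form given in [13], a log-concave density assigns probability at least $1/e$ to every closed half-space containing its mean.

**Proposition 3** *Let $\bar\mu$ be the center of $C$. Let $g\in\mathbb R^J$, $z=g-A^{\mathsf T}g$ and $\kappa>0$. Suppose that $\kappa z\le1$ and $\langle g+\kappa z^2,\bar\mu\rangle\le\beta$. Then*

$$
C'=\Big\{\mu\in C:\ \langle g,\mu\rangle\ge\beta+\frac{2}{\alpha\kappa}\Big\}
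$$

*satisfies $\Psi(C')\le\frac45\Psi(C)$.*

**Proof.** Relative entropy is jointly convex in its two arguments, so $h$ is jointly convex in $(\xi,\nu)$. Put

$$
\zeta=e^{\kappa z}-1,\qquad \nu^s_j=\nu^0_j(1+s\zeta_j),\qquad 0\le s\le1.
$$

By Prékopa's theorem, $\varphi(s)=\ln\Psi(C,\nu^s)$ is concave.

For $\xi\in AC$, Danskin's theorem shows that the right derivative of $-h(\xi,\nu^s)$ at $s=0$ is $\langle\zeta,\mu(\xi)\rangle$. The difference quotients are bounded uniformly in $\xi$, so $\varphi'_+(0)=\alpha\langle\zeta,\bar\mu\rangle$. We now use concavity and the inequality $e^w\le1+w+w^2$ for $w\le1$ to obtain

$$
\Psi(C,\nu^1)\le\Psi(C)\exp\big(\alpha\kappa\langle z+\kappa z^2,\bar\mu\rangle\big). \tag{9}
$$

The density of $\xi$ is log-concave and has mean $\bar\xi=A\bar\mu$. We split the integral defining $\Psi(C')$ into two parts.

*Part 1:* $\langle g,\xi\rangle>\langle g,\bar\xi\rangle$. By Grünbaum's inequality, this region contributes at most $(1-1/e)\Psi(C)$.

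*Part 2:* $\langle g,\xi\rangle\le\langle g,\bar\xi\rangle$. If $\mu\in C'$ and $A\mu=\xi$, then

$$
\langle z,\mu\rangle=\langle g,\mu\rangle-\langle g,\xi\rangle\ge\beta+\frac2{\alpha\kappa}-\langle g,\bar\xi\rangle .
$$

Since $\nu^1_j=\nu^0_je^{\kappa z_j}$, we have

$$
\sum_j\mu_j\ln\frac{\mu_j}{\nu^0_j}\ge h(\xi,\nu^1)+\kappa\langle z,\mu\rangle .
$$

Thus this region contributes at most $\Psi(C,\nu^1)\exp\big(\alpha\kappa(\langle g,\bar\xi\rangle-\beta)-2\big)$. Observe that $\langle g,\bar\xi\rangle+\langle z,\bar\mu\rangle=\langle g,\bar\mu\rangle$. By (9) and the hypothesis, the contribution is at most $e^{-2}\Psi(C)$.

Finally, $1-e^{-1}+e^{-2}<4/5$. $\square$

## 5 The search for the utility function

**Theorem 1** *Let $0<\varepsilon\le1/4$ and $0\le\tau\le\varepsilon/8$. There is a deterministic method that finds an $\varepsilon$-solution $x$ of (1) with*

$$
O\big(\varepsilon^{-2/5}\ln(1/\varepsilon)\big)
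$$

*oracle calls. It also finds a concave nondecreasing function $\hat u$ with $D(\hat u)\le\mathbb E[R(x)]+\varepsilon$. If $Y$ has $m$ realizations, $O(m\ln(1/\varepsilon))$ calls also suffice. The implied constants are absolute.*

**Proof.** The method works in stages, each of which halves the error. It maintains a number $v\in[v^*,1]$ that never increases.

We describe one stage and write $\varepsilon\in(0,1)$ for its target accuracy, with $\tau\le\varepsilon/8$. The stage starts from a portfolio whose return $W$ satisfies

$$
F_2(W;\cdot)\le F_2(Y;\cdot)+2\varepsilon,\qquad \mathbb E[W]\ge v-2\varepsilon. \tag{10}
$$

It ends with a portfolio that satisfies (10) with $\varepsilon$ in place of $2\varepsilon$.

*Parameters.* Set

$$
\delta=\varepsilon^{2/5},\qquad \gamma=\frac{\varepsilon}{4\delta^2},\qquad \kappa=\frac{\varepsilon}{32\delta^4},\qquad \alpha=\frac{8}{\kappa\varepsilon}=256\,\varepsilon^{-2/5}.
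$$

Since $\varepsilon\le\delta^2$, we have $\gamma\le1/4$.

Take the dyadic grid on $[0,1]$ whose step lies in $(\varepsilon/16,\varepsilon/8]$. By Proposition 1, it contains all nodes. Let $J$ consist of the grid points and one extra index $*$, and let $J_0$ consist of the nodes and $*$. Then

$$
M\le18/\varepsilon,\qquad d\le12\,\varepsilon^{-2/5}.
$$

Extend $\Pi$ to $\mathbb R^J$ by leaving the coordinate $*$ unchanged, and put $A=\Pi^{\mathsf T}$. Thus $A$ moves the mass at each grid point to the two ends of its cell, preserving its mean.

With each portfolio $x_i$ found in the stage we associate a vector $g_i\in[-1,1]^J$:

$$
g_i(\eta)=F_2(R(x_i);\eta)-F_2(Y;\eta),\qquad g_i(*)=v-\mathbb E[R(x_i)].
$$

The last coordinate always refers to the current value of $v$.

*The iteration.* Start with $k=0$.

1. Let $\mu$ be the center of $C_k=\{\mu\in\mathcal S:\langle g_i,\mu\rangle\ge3\varepsilon/4,\ i=1,\dots,k\}$. Put $\mu'=(1-\gamma)\mu+\gamma A\mu$.
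2. Call the oracle with $u(t)=\mu'_*t-\sum_\eta\mu'_\eta(\eta-t)_+$. Let $x_{k+1}$ maximize expected utility on the segment joining its answer to the portfolio with return $W$. This maximization needs no further call.
3. If necessary, decrease $v$ just enough to obtain $\langle g_{k+1},\mu'\rangle\le\varepsilon/8$.
4. If some convex combination of $g_1,\dots,g_{k+1}$ is at most $7\varepsilon/8$ in every coordinate, return the same combination of $x_1,\dots,x_{k+1}$. Otherwise increase $k$ by one and repeat.

*Correctness.* The function $u$ is concave, nondecreasing and 1-Lipschitz. Let $x^*$ solve (1). If $v$ were equal to $v^*$, we would have

$$
\langle g_{k+1},\mu'\rangle\le\mathbb E[u(R(x^*))]-\mathbb E[u(R(x_{k+1}))]\le\tau\le\varepsilon/8 .
$$

Hence step 3 can be carried out and keeps $v\ge v^*$. It also preserves (10).

By convexity in $x$, the portfolio returned in step 4 has mean at least $v-7\varepsilon/8$. It violates dominance by at most $7\varepsilon/8$ at the grid points, and therefore by at most $\varepsilon$ everywhere.

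*Progress in one iteration.* Write $g=g_{k+1}$ and $z=g-\Pi g$. Apply Proposition 2 to the weights $\mu'$ with $\beta=2\varepsilon$, and put $\Gamma(*)=0$. By (4) and (10),

$$
\langle g+\Gamma,\mu'\rangle\le2\varepsilon .
$$

We add $1/8$ of this inequality to $7/8$ of the inequality in step 3, and obtain

$$
\langle g,\mu'\rangle+\tfrac18\langle\Gamma,\mu'\rangle\le\tfrac{23}{64}\varepsilon .
$$

The bound $z\le\delta^2/4$ and inequality (5) give

$$
\langle g,\mu'\rangle=\langle g,\mu\rangle-\gamma\langle z,\mu\rangle\ge\langle g,\mu\rangle-\tfrac{\varepsilon}{16},
$$

$$
\tfrac18\langle\Gamma,\mu'\rangle\ge\tfrac\gamma8\langle\Pi\Gamma,\mu\rangle\ge\kappa\langle z^2,\mu\rangle-\tfrac{\varepsilon}{64}.
$$

Consequently

$$
\langle g+\kappa z^2,\mu\rangle\le\varepsilon/2 .
$$

Moreover, $\kappa z\le\varepsilon/(128\delta^2)\le1$ and $2/(\alpha\kappa)=\varepsilon/4$. Decreasing $v$ only makes the earlier constraints of $C_k$ stronger. Proposition 3 therefore yields

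$$
\Psi(C_{k+1})\le\tfrac45\Psi(C_k). \tag{11}
$$

*The number of iterations.* Suppose that the stage has not stopped after $k$ iterations. By the minimax theorem, some $\mu^\circ\in\mathcal S$ satisfies $\langle g_i,\mu^\circ\rangle\ge7\varepsilon/8$ for all $i\le k$. With $s=\varepsilon/16$, the set $C_k$ then contains $(1-s)\mu^\circ+s\mathcal S_0$, whose image under $A$ has volume $s^d$. By (8),

$$
\Psi(C_k)\ge M^{-\alpha}(\varepsilon/16)^d .
$$

In particular, the center in step 1 is well defined. Comparison with (11) gives

$$
k\ln\tfrac54\le d\ln(16/\varepsilon)+\alpha\ln M=O\big(\varepsilon^{-2/5}\ln(18/\varepsilon)\big). \tag{12}
$$

*The whole method.* Let $\varepsilon$ again be the final accuracy. Run stages with accuracies $2^j\varepsilon$, $j=j_0,\dots,0$, where $1/2\le2^{j_0}\varepsilon<1$. For the first stage, (10) holds with $v=1$ and any portfolio, which one call provides. Summing (12) over the stages gives the first bound.

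If $v$ is never decreased, take $\hat u=0$. Otherwise consider its last decrease. At that moment $\mu'_*>0$ and the inequality of step 3 is an equality, so

$$
\max_{x\in X}\mathbb E[u(R(x))]\le\mu'_*v-\sum_\eta\mu'_\eta F_2(Y;\eta).
$$

The function $\hat u(t)=-\sum_\eta\mu'_\eta(\eta-t)_+/\mu'_*$ thus satisfies $D(\hat u)\le v$. The final portfolio has mean at least $v-\varepsilon$.

*Discrete reference returns.* Suppose that $Y$ has realizations $y_1<\dots<y_m$. As in [5, Prop. 1], the violation of dominance is largest at one of them. Indeed, it is nondecreasing to the left of $y_1$, convex between consecutive realizations, and nonincreasing to the right of $y_m$.

Run a single stage from $v=1$, with $J=J_0=\{*,y_1,\dots,y_m\}$, $A$ the identity, $\alpha=1$ and $\kappa=8/\varepsilon$. Omit the search along the segment. Now $z=0$, so step 3 implies (11) directly, and (12) gives $O(m\ln(1/\varepsilon))$ calls. $\square$

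The exponent comes from the two terms in (12). With cells at scale $\delta$, locating the coarse shape of the utility function costs about $1/\delta$ calls, and adjusting its shape within the cells costs about $\delta^4/\varepsilon^2$. These are equal at $\delta=\varepsilon^{2/5}$.

## 6 The lower bound

We construct a market containing a *decoy*, an asset that is slightly less risky than $Y$ and has a slightly smaller mean. A utility function with enough curvature to reward diversification among the other assets also rewards the decoy. This allows the oracle to reveal only one new asset at each call.

**Theorem 2** *Let $\varepsilon>0$ and $\tau\ge0$, and let $k,q$ be positive integers with*

$$
\frac{2}{q^2}\le\frac{\tau}{\varepsilon}+\frac1k,\qquad q\,k^{5/2}\varepsilon\le2^{-19}. \tag{13}
$$

*For every deterministic method making at most $k$ calls, there are a feasible instance and an oracle with tolerance $\tau$ for which its output violates the dominance constraint by more than $\varepsilon$. The instance has $k+5$ assets, $X$ is the standard simplex, and there are $12k(q+2)$ scenarios.*

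**Proof.** We may assume that the method makes exactly $k$ calls.

*The scenarios.* Put $L=12k$, $b=1/(8L)$ and $\sigma=b/q$. By (13), $4\varepsilon<\sigma/4$. Divide $[0,1]$ into $L$ equal blocks with midpoints $c_1,\dots,c_L$. To block $j$ belong:

- a *low* scenario, of probability $1/(3L)$, in which $Y=c_j-3b$;
- $q$ *middle* scenarios, each of probability $1/(3Lq)$, in which $Y=c_j+\sigma,\ c_j+2\sigma,\dots,c_j+q\sigma$;
- a *high* scenario, of probability $1/(3L)$, in which $Y=c_j+3b$.

*The assets.* For $f\in[-1,1]^{4k}$, let $H(f)$ be the random variable that vanishes in low and high scenarios and equals

$$
\frac{\sigma f_r}{8},\qquad-\frac{\sigma f_r}{4},\qquad\frac{\sigma f_r}{8}
$$

in the middle scenarios of blocks $3r-2$, $3r-1$ and $3r$, respectively. It is linear in $f$, has mean zero, and satisfies $|H(f)|\le\sigma/4$. The asset returns are

$$
R_0=Y+b(\mathbf 1_{\rm low}-\mathbf 1_{\rm high})-4\varepsilon,\qquad
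R_i=Y+H(f^i)+\rho_i,\quad i=1,\dots,k+1,
$$

where $\rho_i=(k+1-i)\varepsilon/k$ and $f^{k+1}=0$. Thus $R_0$ is the decoy and $R_{k+1}=Y$, so the instance is feasible. The vectors $f^1,\dots,f^k$ will be chosen during the interaction.

The first $k+1$ assets have returns $R_0,\dots,R_k$. Of the last four assets, one has return $Y$ and three are copies of the decoy. We decide which is which at the end.

Every portfolio return lies in $(0,1)$. In each middle scenario it differs from $Y$ by less than $\sigma/2$. In the low scenario of block $j$ it is below $c_j$, and in the high scenario it is above $c_j+b+\sigma/2$.

*The answers.* Let $u$ be the $i$th utility function proposed. Choose a random variable $\theta^\circ$ with $\theta^\circ\in\partial u(Y)$ in every scenario, where $\partial$ denotes the superdifferential.

Each earlier call $l<i$ has produced a vector $f^l$ and a random variable $\theta^l$, defined below. Impose on $f$ the equations

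$$
\langle f,f^l\rangle=0,\qquad \mathbb E[\theta^lH(f)]=0,\qquad l<i. \tag{14}
$$

They define a subspace of $\mathbb R^{4k}$ of dimension at least $2k$. A vertex of its intersection with $[-1,1]^{4k}$ has at least $2k$ coordinates equal to $\pm1$. Let $f^i$ be such a vertex, with its sign chosen so that

$$
\mathbb E[\theta^\circ H(f^i)]\ge0. \tag{15}
$$

The oracle returns a portfolio that maximizes expected utility among portfolios of $R_0,\dots,R_i$. Denote its return by $\hat R$. By the optimality conditions, there is $\theta=\theta^i\in\partial u(\hat R)$, with values in $[0,1]$, such that

$$
\mathbb E[\theta(R_l-\hat R)]\le0,\qquad l=0,\dots,i. \tag{16}
$$

*The answers have tolerance $\tau$.* Put

$$
\bar\theta=\mathbb E[\theta],\qquad
\omega=b\,\mathbb E[\theta(\mathbf 1_{\rm low}-\mathbf 1_{\rm high})]=\frac b{3L}\sum_{j=1}^L\big(\theta_{j,\rm low}-\theta_{j,\rm high}\big).
$$

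In a middle scenario, both $\theta$ and $\theta^\circ$ are slopes of $u$ at points of the open interval of length $\sigma$ centered at $Y$. Within one block these intervals are disjoint and lie between the low and high values of $\hat R$. By concavity, the sum of $|\theta-\theta^\circ|$ over the middle scenarios of block $j$ is at most $\theta_{j,\rm low}-\theta_{j,\rm high}$. With (15), this gives

$$
\mathbb E[\theta H(f^i)]\ge-\frac\sigma4\cdot\frac1{3Lq}\sum_{j=1}^L\big(\theta_{j,\rm low}-\theta_{j,\rm high}\big)=-\frac{\omega}{4q^2}.
$$

Apply (16) with $l=0$ and $l=i$. Distinguishing the cases $\omega\ge5\varepsilon\bar\theta$ and $\omega<5\varepsilon\bar\theta$, and using $\rho_i\le\varepsilon$, we get

$$
\mathbb E[\theta(\hat R-Y)]\ge\max\Big\{\omega-4\varepsilon\bar\theta,\ \rho_i\bar\theta-\frac\omega{4q^2}\Big\}\ge\Big(\rho_i-\frac{5\varepsilon}{4q^2}\Big)\bar\theta .
$$

Every later vector $f^l$, $l>i$, satisfies $\mathbb E[\theta H(f^l)]=0$. Hence

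$$
\mathbb E[\theta(R_l-Y)]=\rho_l\bar\theta\le(\rho_i-\varepsilon/k)\bar\theta .
$$

By (13),

$$
\mathbb E[\theta(R_l-\hat R)]\le\Big(\frac{5\varepsilon}{4q^2}-\frac\varepsilon k\Big)\bar\theta\le\tau,\qquad l=i+1,\dots,k+1 .
$$

Together with (16) and concavity, this shows that every portfolio in the final market satisfies

$$
\mathbb E[u(R(x))]-\mathbb E[u(\hat R)]\le\mathbb E[\theta(R(x)-\hat R)]\le\tau .
$$

*The output is not an $\varepsilon$-solution.* One of the last four assets has weight at most $1/4$ in the output. We give that asset the return $Y$. The output then has return

$$
R=\sum_{i=0}^{k+1}w_iR_i,\qquad w_{k+1}\le1/4,
$$

where $w_0$ is the total weight of all copies of the decoy.

Suppose that $R$ violates dominance by at most $\varepsilon$. Let $B_j$ be the event formed by the first $j$ blocks. We have $F_2(Y;j/L)=\mathbb E[(j/L-Y)\mathbf 1_{B_j}]$ and $F_2(R;j/L)\ge\mathbb E[(j/L-R)\mathbf 1_{B_j}]$. Therefore

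$$
\mathbb E[(Y-R)\mathbf 1_{B_j}]\le\varepsilon,\qquad j=1,\dots,L. \tag{17}
$$

For $j=L$ this gives $4\varepsilon w_0-\varepsilon\le\varepsilon$. Thus $w_0\le1/2$, and $w_1+\dots+w_k\ge1/4$.

Put $\bar f=\sum_{i=1}^kw_if^i$. The vectors $f^i$ are orthogonal and have squared length at least $2k$, so

$$
|\bar f|^2\ge2k\sum_{i=1}^kw_i^2\ge\frac18 .
$$

Some coordinate therefore satisfies $|\bar f_r|\ge(32k)^{-1/2}$.

For $j=3r-2$ and $j=3r-1$, the expectation $\mathbb E[H(\bar f)\mathbf 1_{B_j}]$ takes the two values $\pm\sigma\bar f_r/(24L)$. The term $\mathbf 1_{\rm low}-\mathbf 1_{\rm high}$ has mean zero on each block, and the constant shifts add at most $\varepsilon$ to $R$. For one of these two values of $j$ we obtain

$$
\mathbb E[(Y-R)\mathbf 1_{B_j}]\ge\frac{\sigma}{24L\sqrt{32k}}-\varepsilon=\frac{1}{27648\sqrt{32}\;q\,k^{5/2}}-\varepsilon>\varepsilon,
$$

by (13). This contradicts (17). $\square$

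We can now combine the two bounds.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le1/4$ and every $m\ge1$,*

$$
c_1\min\{m,\varepsilon^{-2/5}\}\le N_m(\varepsilon,\varepsilon/8)\le c_2\min\{m,\varepsilon^{-2/5}\}\ln(1/\varepsilon).
$$

*Moreover, for $0\le\tau\le\varepsilon/8$,*

$$
c_1\max\big\{\varepsilon^{-1/3},\ (\tau/\varepsilon)^{1/5}\varepsilon^{-2/5}\big\}\le N(\varepsilon,\tau)\le c_2\,\varepsilon^{-2/5}\ln(1/\varepsilon).
$$

**Proof.** The upper bounds follow from Theorem 1.

At least one call is always necessary, as shown by $Y=1$ and two assets with constant returns 0 and 1 in an unknown order. It therefore suffices to apply Theorem 2 when the integers $k$ below are positive.

For the first lower bound, take $q=4$ and

$$
k=\big\lfloor\min\{m/72,\ (2^{21}\varepsilon)^{-2/5}\}\big\rfloor .
$$

For the second, put $\varepsilon'=3\cdot2^{19}\varepsilon$ and take

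$$
k=\big\lfloor\max\{(\varepsilon')^{-1/3},\ (\tau/\varepsilon)^{1/5}(\varepsilon')^{-2/5}\}\big\rfloor .
$$

The least $q$ satisfying the first inequality of (13) is at most $3\min\{\sqrt k,\sqrt{\varepsilon/\tau}\}$, where $\varepsilon/0=\infty$. The second inequality of (13) then holds as well. In both cases more than $k$ calls are needed. $\square$

## 7 Randomization

Dominance constraints are also used for decisions that can be randomized but not diversified, such as policies in Markov decision processes [10]. There the oracle may return a single decision, and the answers are combined by mixing their distributions.

The last part of the proof of Theorem 1 uses only averages of the vectors $g_i$, so it applies in this setting. We may run it on the nodes of Proposition 1 with $\delta^2=\varepsilon$. By (7), the violation between nodes exceeds the largest violation at the nodes by at most $\varepsilon/4$. Rescaling $\varepsilon$ gives the standard bound $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$. This exponent cannot be improved.

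**Proposition 4** *There are a family of distributions on $[0,1]$ and a mixture $Y$ of its members such that every mixture $V$ of $k$ members satisfies*

$$
\max_\eta\big[F_2(V;\eta)-F_2(Y;\eta)\big]\ge\frac1{576(k+1)^2}.
$$

**Proof.** Let $u(t)=t-t^2/2$. For $y\in[1/2,1]$, let $V_y$ equal $y$ with probability $3/(8u(y))\in[3/4,1]$, and zero otherwise. Let $Y$ be the mixture with $y$ uniformly distributed. On $(1/2,1)$ it has density at least $3/2$.

Every mixture $V$ satisfies

$$
\int_0^1F_2(V;\eta)\,d\eta=\tfrac12-\mathbb E[u(V)]=\tfrac18 .
$$

Hence $g=F_2(V;\cdot)-F_2(Y;\cdot)$ has integral zero on $[0,1]$.

If $V$ mixes $k$ members, its atoms divide $[1/2,1]$ into at most $k+1$ intervals, on each of which $g''\le-3/2$. On such an interval, of length $\ell$, every $s$ in its first third satisfies

$$
2g(s+\ell/3)-g(s)-g(s+2\ell/3)\ge\ell^2/6 .
$$

Integration in $s$ shows that the integral of $|g|$ over the interval is at least $\ell^3/36$. The lengths add up to $1/2$, so $\int_0^1|g|\ge1/(288(k+1)^2)$. Since $g$ has integral zero, $\max g\ge\frac12\int_0^1|g|$. $\square$

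A method that randomizes over its answers therefore needs at least $\varepsilon^{-1/2}/24-1$ calls, even with an exact oracle. The improvement to $2/5$ depends on holding the answers together in one portfolio.

Theorem 3 determines the exponent when the tolerance is a fixed fraction, at most $1/8$, of $\varepsilon$. It leaves a logarithmic gap, and it does not determine the exponent for exact maximization. The lower bounds concern deterministic methods that have no other access to the returns. The upper bound counts oracle calls only, and we make no claim about the practical cost of computing the centers.
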